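# How Many Features Does Gram-Schmidt Selection Keep?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gram-Schmidt Functional Selection (GFS) adds features until every feature is within root-mean-square distance $\epsilon$ of a degree-$\ell$ polynomial in the selected ones. We study how many features it keeps in the worst case, for bounded features with no assumed polynomial structure. If some encoder describes the data at rate $R$ with distortion $D<\epsilon^2$ per feature, the worst case is $\exp\big((1+o(1))R/(\lceil \ell/2\rceil(\epsilon^2-D))\big)$. This extends Rao's bound from exact limited independence to weak unpredictability, with the optimal constant. For datasets of $N$ points a different law holds: the worst case is $N^{\Theta(\min\{1,1/(\epsilon\ell)\})}$. For odd $\ell\ge3$, it falls from $\Theta(N)$ to $O(\sqrt N)$ exactly when $\epsilon$ crosses $1/\ell$. The upper bounds do not depend on the dimension, and the lower bounds hold for every selection method.

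## I. Introduction

Unsupervised feature selection looks for a few coordinates of the data from which the others can be recovered. Yaghooti, Raviv and Sinopoli [1] proposed a greedy method, GFS, that allows the recovery to be nonlinear. It regresses every feature on a family of functions of the features chosen so far, typically polynomials of low degree. It then adds the feature with the largest residual, and stops when all residuals are at most $\epsilon$.

The analysis in [1] bounds the information that is lost when GFS stops. It also bounds the running time in terms of the number $m$ of selected features, but it does not bound $m$. In the experiments, $m$ falls quickly with the degree. On the USPS dataset with $\epsilon^2=0.03$, degrees one to four give $85$, $39$, $25$ and $24$ features. We ask *how much of such a saving is automatic*, in the sense that it occurs for all data of a given entropy or sample size.

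A parameter count suggests that $N$ points need about $N^{1/\ell}$ features. This is false, because monomials can be linearly dependent on the data without predicting any feature. For example, take the rows of a Hadamard matrix and their negatives. Every feature is then orthogonal to all quadratic polynomials in the others, so all $N/2$ features are kept. We show that the situation changes at degree three.

### A. Our contributions

- We bound $m$ by the rate and distortion of an arbitrary nonlinear encoder, with the exact constant in the exponent (Theorem 1). Multilinear polynomials, which are used in the GFS experiments of [1], suffice.
- We determine the worst-case exponent of $N$ up to a universal factor (Theorem 2). It has order $\min\{1,1/(\epsilon\ell)\}$, whereas the entropy bound gives only $1/(\epsilon^2\ell)$.
- We find the exact accuracy at which a saving becomes automatic (Theorem 3). For instance, every matrix with $N$ rows and entries in $[-1,1]$ has $O(\sqrt N)$ columns whose cubic polynomials approximate every column to root-mean-square error $0.34$. For error $0.33$, $\Omega(N)$ columns may be needed.

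## II. Notations and Preliminaries

### A. Notations

Throughout, $X$ is a random vector in $[-1,1]^d$, $0<\epsilon<1$, $\ell\ge1$, and
$$k=\lceil \ell/2\rceil .$$
A dataset is a finite multiset with the uniform distribution. Logarithms are natural. We write $|\cdot|$ for the Euclidean norm, $\|u\|^2=\mathbb E|u|^2$ for a random vector $u$, and $\|\cdot\|_F$ for the Frobenius norm. Constants in $O$, $\Omega$ and $\Theta$ may depend on $\ell$ and $\epsilon$, except in exponents of $N$.

Let $\mathcal V_\ell(X_{\mathcal S})$ be the span of the monomials of degree $0,\dots,\ell$ in the features indexed by $\mathcal S$. Let $\mathcal V^{\rm ml}_\ell(X_{\mathcal S})$ be the span of the multilinear ones. Centering the features changes neither space, and the two agree for binary data.

For positive semidefinite matrices of trace one, put $S(\alpha)=-\operatorname{tr}\alpha\log\alpha$ and $\mathbb D(\alpha\|\beta)=\operatorname{tr}\alpha(\log\alpha-\log\beta)$.

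### B. Chains and Irreducible Data

**Definition 1.** Features $X_1,\dots,X_m$ form a *chain* if each $X_j$ is at $L^2$ distance more than $\epsilon$ from $\mathcal V_\ell(X_{<j})$. They form a *multilinear chain* if this holds for $\mathcal V^{\rm ml}_\ell(X_{<j})$. The vector $X$ is *irreducible* if each $X_j$ is at distance more than $\epsilon$ from $\mathcal V_\ell(X_{[d]\setminus\{j\}})$.

After relabeling, the output of GFS is a chain or a multilinear chain, according to the family used. Every chain is a multilinear chain. Our upper bounds use only the chain property, so they do not depend on the order in which features are examined. On irreducible data, any method that reaches accuracy $\epsilon$ with degree $\ell$ must keep all features.

Our examples use the following consequence of the BCH construction.

**Fact 1** ([3]). For all $t,d\ge1$ there is a random vector $\xi\in\{\pm1\}^d$ that is uniform on a multiset of size at most $2(2d)^t$, has $(2t+1)$-wise independent unbiased coordinates, and has the same law as $-\xi$.

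## III. The Entropy Law

**Theorem 1.** Let $W$ be a finitely valued random variable with $I(X;W)\le R$ and $\mathbb E\operatorname{Var}(X_i|W)\le D$ for all $i$. Suppose that $\Delta=\epsilon^2-D>0$.

(a) Every multilinear chain has length
$$m\le \frac{9k}{\Delta^2}\exp\Big(\frac{R}{k\Delta}\Big).$$

(b) For fixed $\ell,\epsilon,D$ and $R\to\infty$, there are such pairs $(X,W)$ in which $X$ is binary and irreducible and $d=\exp\big((1-o(1))R/(k\Delta)\big)$.

Taking $W=X$ gives the following.

**Corollary 1.** If a finitely supported $X$ contains a multilinear chain of length $m$, then $H(X)\ge k\epsilon^2\log\big(\epsilon^4m/(9k)\big)$.

To prove (a), we build a polynomial kernel one degree at a time. Each of the $k$ degrees reveals about $\Delta\log m$ nats about $W$, and only $R$ nats are available. To measure the gain, define for positive semidefinite $\alpha,\beta$ and $\tau>0$
$$\Phi_\tau(\alpha,\beta)=\min_\Gamma\Big\{\operatorname{tr}\big((I-\Gamma)\alpha(I-\Gamma)^\intercal\big)+\tau^{-1}\operatorname{tr}(\Gamma^\intercal\beta\Gamma)\Big\}.$$
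Parts (a) and (b) of the next lemma are a form of the variational description of relative entropy [9], [10].

**Lemma 1.**

(a) If $\alpha,\beta$ have trace one and $\operatorname{range}\alpha\subseteq\operatorname{range}\beta$, then
$$\mathbb D(\alpha\|\beta)=\int_0^\infty\Big(\frac1{1+\tau}-\Phi_\tau(\alpha,\beta)\Big)\frac{d\tau}\tau .$$

(b) $\Phi_\tau$ is additive over common diagonal blocks. It does not decrease when the off-diagonal blocks of both arguments are set to zero.

(c) For matrices of compatible sizes,
$$\Phi_\tau(AA^\intercal,BB^\intercal)\ge\|A\|_F^2-\|A-BC\|_F^2-\tau\|AC^\intercal\|_F^2 .$$

*Proof.* Let $(p_i,e_i)$ and $(q_j,f_j)$ be the eigenpairs of $\alpha$ and $\beta$. Minimizing separately over each $f_j^\intercal\Gamma e_i$ gives, with $0/0=0$,
$$\Phi_\tau(\alpha,\beta)=\sum_{i,j}(f_j^\intercal e_i)^2\frac{p_iq_j}{\tau p_i+q_j}.$$
This shows additivity. It also gives (a), since $\int_0^\infty\big(\frac1{1+\tau}-\frac1{1+\tau x}\big)\frac{d\tau}{\tau}=\log x$.

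As a minimum of linear functions, $\Phi_\tau$ is jointly concave. It is invariant under simultaneous orthogonal conjugation. Deleting off-diagonal blocks is an average of conjugations by diagonal sign matrices, so (b) follows.

For (c), every $\Gamma$ satisfies
$$\begin{aligned}2\langle A,BC\rangle&=2\langle(I-\Gamma)A,BC\rangle+2\langle\Gamma^\intercal B,AC^\intercal\rangle\\&\le\|(I-\Gamma)A\|_F^2+\|BC\|_F^2+\tau^{-1}\|\Gamma^\intercal B\|_F^2+\tau\|AC^\intercal\|_F^2 .\end{aligned}$$
Minimize over $\Gamma$ and rearrange. ∎

Fix a multilinear chain $X_1,\dots,X_m$ and put $n=\lfloor m/k\rfloor$. We may assume $\Delta^2n\ge1$, since otherwise Theorem 1(a) is immediate. Let $\mathcal B_1,\dots,\mathcal B_k$ be consecutive blocks of $n$ indices.

Given $(X,W)$, draw independent signs $Y_j$ with means $X_j$, and put $\theta_j=\mathbb E[1-X_j^2]$. Then
$$I(W;Y)\le R,\qquad \mathbb E\operatorname{Var}(Y_j|W)\le\theta_j+D.\tag{1}$$
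A polynomial $q$ of degree at most $2k-1$ in $Y_{<j}$ may be taken multilinear. Conditioning on $(X,Y_j)$ and applying Jensen's inequality gives
$$\|Y_j-q(Y)\|^2\ge\|Y_j-q(X)\|^2=\theta_j+\|X_j-q(X)\|^2\ge\theta_j+\epsilon^2.\tag{2}$$

Define random unit vectors by $\psi_0=1$ and $\psi_b=\psi_{b-1}\otimes Y_{\mathcal B_b}/\sqrt n$. Let $A_b$ be the matrix with one row $\sqrt{\Pr(\omega)}\,\psi_b(\omega)^\intercal$ for each value $\omega$ of $(W,Y)$. The kernel matrix $\rho_b=A_bA_b^\intercal$ has trace one. A superscript $W$ on a matrix means that entries between different values of $W$ are set to zero. Put
$$\chi_b=S(\rho_b)-S(\rho_b^W)+H(W).$$

**Lemma 2.** For $b\in[k]$ we have $\chi_b-\chi_{b-1}\ge\Delta\log(\Delta^2n/e^2)$.

*Proof.* All averages are over $j\in\mathcal B_b$. Let $U_j=\operatorname{diag}(Y_j(\omega))$, $\alpha_j=U_j\rho_{b-1}U_j$ and $\theta=\operatorname{avg}\theta_j$. Each $U_j$ is orthogonal and $\rho_b=\operatorname{avg}\alpha_j$. Hence $S(\rho_b)-S(\rho_{b-1})=\operatorname{avg}\mathbb D(\alpha_j\|\rho_b)$, and the same holds with superscripts $W$. By Lemma 1(a),
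$$\chi_b-\chi_{b-1}=\int_0^\infty\operatorname{avg}\big[\Phi_\tau(\alpha_j^W,\rho_b^W)-\Phi_\tau(\alpha_j,\rho_b)\big]\frac{d\tau}\tau.\tag{3}$$
The integrand is nonnegative by Lemma 1(b). We bound its two terms separately.

*The second term.* Let $\Pi_{<j}$ project onto the span of the columns of $U_iA_{b-1}$ for $i\in\mathcal B_b$, $i<j$. Define $\Pi_{\le j}$ likewise. The rows of $\Pi_{<j}U_jA_{b-1}$ are $\sqrt{\Pr(\omega)}\,\varphi(\omega)^\intercal$, where $\varphi$ is a vector of polynomials of degree at most $b$ in $Y_{<j}$. Since $|\psi_{b-1}|=1$, inequality (2) gives
$$\|(I-\Pi_{<j})U_jA_{b-1}\|_F^2=\|Y_j\psi_{b-1}-\varphi\|^2\ge\|Y_j-\psi_{b-1}^\intercal\varphi\|^2\ge\theta_j+\epsilon^2 .$$
Take $\Gamma=\Pi_{\le j}-\Pi_{<j}$ in the definition of $\Phi_\tau$. These projections sum to at most $I$, so
$$\operatorname{avg}\Phi_\tau(\alpha_j,\rho_b)\le1-\theta-\epsilon^2+\frac1{\tau n}.$$

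*The first term.* For each $w$, choose a unit vector $c=c(w)$ whose span contains $\mathbb E[Y_{\mathcal B_b}|W=w]$. Apply Lemma 1(c), taking for $A$ and $B$ the rows of $U_jA_{b-1}$ and $A_b$ with $W=w$, and $C=\sqrt n\,c_j(I\otimes c)$. Summing over $w$ gives
$$\Phi_\tau(\alpha_j^W,\rho_b^W)\ge1-\mathbb E\big(Y_j-c_j\,c^\intercal Y_{\mathcal B_b}\big)^2-\tau n\,\mathbb Ec_j^2 .$$
The squares in the middle term sum over $j$ to the squared distance of $Y_{\mathcal B_b}$ from $\mathbb Rc$. This is at most its squared distance from its conditional mean. By (1),
$$\operatorname{avg}\Phi_\tau(\alpha_j^W,\rho_b^W)\ge1-\theta-D-\tau .$$

The average in (3) is therefore at least $\Delta-\tau-1/(\tau n)$. Integrating over $1/(\Delta n)\le\tau\le\Delta$ gives at least $\Delta\log(\Delta^2n)-2\Delta$. ∎

*Proof of Theorem 1.* (a) Let $\sigma_w=\mathbb E[\psi_k\psi_k^\intercal|W=w]$ and $\sigma=\mathbb E\sigma_W$. The matrices $AA^\intercal$ and $A^\intercal A$ always have the same nonzero spectrum, so
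$$\chi_k=S(\sigma)-\mathbb ES(\sigma_W)=\mathbb E\,\mathbb D(\sigma_W\|\sigma).$$
Relative entropy does not increase under completely positive trace-preserving maps [11]. Applying this to the map that sends the point mass at $y$ to $\psi_k(y)\psi_k(y)^\intercal$ gives $\chi_k\le I(W;Y)\le R$. Since $\chi_0=0$, Lemma 2 yields $n\le(e/\Delta)^2e^{R/(k\Delta)}$. Finally, $m<k(n+1)$ and $e^2+1<9$.

(b) Fix $p\in(\Delta,1-D)$, and let $X$ be a mixture of three cases:

- with probability $p$, the vector $\xi$ of Fact 1 with $t=k$;
- with probability $D$, a uniform point of $\{\pm1\}^d$;
- otherwise, $\pm(1,\dots,1)$ with a uniform sign.

Let $W$ record the case, and also record $X$ except in the second case. Then $\mathbb E\operatorname{Var}(X_i|W)=D$ and $H(W)\le\log8+pk\log(2d)$.

In each of the first two cases, every $X_j$ is orthogonal to all polynomials of degree at most $2k$ in the other features. Its squared distance from them is thus at least $p+D>\epsilon^2$. Take $d=\lfloor\frac12e^{(R-\log8)/(pk)}\rfloor$ and let $p\downarrow\Delta$ as $R\to\infty$. ∎

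## IV. The Sample-Size Law

Let $M(N)$ be the largest number of features that GFS selects, using all monomials of degree at most $\ell$, on a dataset of at most $N$ points in $[-1,1]^d$. The dimension $d$ is arbitrary. The features of a chain are linearly independent, so $M(N)\le N$.

Corollary 1 gives $M(N)=O(N^{1/(k\epsilon^2)})$. The example in Theorem 1(b), however, saves entropy by placing most of its points in a rare event. When points are counted instead, $\epsilon^2$ improves to $\epsilon$.

**Theorem 2.** $M(N)=\Omega\big(N^{1/\lceil4\epsilon\ell\rceil}\big)$ and $M(N)=O\big(N^{\min\{1,\,14/(\epsilon\ell)\}}\big)$.

**Theorem 3.** If $\epsilon<1/(2k-1)$, then $M(N)=\Theta(N)$. If $\epsilon>1/(2k-1)$, then $M(N)=O(\sqrt N)$. For $\ell\in\{3,4\}$ and $\epsilon>1/3$ we have $M(N)=\Theta(\sqrt N)$.

The upper bounds follow from the next theorem, which is proved in Section V.

**Theorem 4.** Let $t\ge1$ be an integer and $T$ an odd positive integer. Suppose that either

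(i) $\ell\ge4tT+1$ and $\epsilon>\sqrt2/T$, or

(ii) $t=1$, $\ell\ge T\ge3$ and $\epsilon>1/T$.

Then every chain on a probability space with $N$ points has length $O(N^{1/(t+1)})$.

The lower bounds come from a problem in one variable. For $1\le t\le k$, let $\mathcal Q=\operatorname{span}\{s^{2t+1},s^{2t+3},\dots,s^{2k-1}\}$ and
$$E_t=\min_{Q\in\mathcal Q}\ \max_{0\le s\le1}|s-Q(s)| .$$

**Lemma 3.**

(a) If $\epsilon<E_t$, there are irreducible datasets with at most $N$ points and $\Omega(N^{1/t})$ features.

(b) $E_k=1$, $E_1\ge1/(2k-1)$, and $E_t\ge(2t+1)/(7\ell)$ for $t<k$.

*Proof.* (a) By Hahn–Banach and Carathéodory's theorem, there is a finitely supported signed measure $\lambda$ on $[0,1]$, of total variation one, that annihilates $\mathcal Q$ and has $\int s\,d\lambda=E_t$. If $\zeta$ has law $|\lambda|$, then $\|\zeta-Q(\zeta)\|\ge E_t$ for all $Q\in\mathcal Q$.

Let $X=\zeta\xi$, where $\xi$ is given by Fact 1 and is independent of $\zeta$. Let $q$ be a polynomial of degree at most $2k$ in the features other than $X_j$, and put $Q(s)=\mathbb E[\xi_jq(s\xi)]$. The even coefficients of $Q$ vanish by symmetry. Those of degree at most $2t$ vanish by independence. Hence $Q\in\mathcal Q$, and
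$$\|X_j-q(X)\|=\|\zeta-\xi_jq(\zeta\xi)\|\ge\|\zeta-Q(\zeta)\|\ge E_t>\epsilon .$$
Replacing the probabilities of $\zeta$ by nearby rationals changes these distances by a factor arbitrarily close to one. Then $X$ is irreducible and uniform on a multiset of size $O(d^t)$.

(b) For $t=k$ we have $\mathcal Q=\{0\}$. In general, the optimal $F(s)=s-Q(s)$ is odd, so $|F|\le E_t$ on $[-1,1]$. Bernstein's inequality gives $1=F'(0)\le(2k-1)E_1$ for $t=1$.

For $t<k$, put $r=(2t+1)/\ell\le1$. The Bernstein–Walsh inequality gives, for complex $z$,
$$|F(z)|\le E_t\big(|z|+\sqrt{1+|z|^2}\big)^\ell\le E_te^{\ell|z|}.$$
Since $Q$ vanishes to order $2t+1$ at zero, Schwarz's lemma on $|z|\le r$ gives
$$|Q(r/e)|\le e^{-(2t+1)}\big(r+E_te^{2t+1}\big)\le re^{-3}+E_t .$$
Also $|Q(r/e)|\ge r/e-E_t$. Thus $E_t\ge r(e^{-1}-e^{-3})/2>r/7$. ∎

*Proof of Theorem 2.* For the lower bound, apply Lemma 3 with $t=\min\{k,\lceil4\epsilon\ell\rceil\}$. For the upper bound, let $T$ be the least odd integer above $\sqrt2/\epsilon$, so that $T\le3.5/\epsilon$. Put $t=\lfloor(\ell-1)/(4T)\rfloor$. Then $t+1\ge\ell/(4T)\ge\epsilon\ell/14$. Use Theorem 4(i) if $t\ge1$, and $M(N)\le N$ otherwise. ∎

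*Proof of Theorem 3.* Apply Lemma 3 with $t=1$, and Theorem 4(ii) with $T=2k-1$. For the last claim, also apply Lemma 3 with $t=k=2$. ∎

## V. Amplifying the Residual

The idea behind Theorem 4 is as follows. Multiplying a vector of polynomials by $n$ unpredictable features spreads a part of it over $n$ times as many dimensions. If $N=o(n^{t+1})$, this can happen only $t$ times. The spread part may carry only an $\epsilon^2$ fraction of the squared norm, so plain repetition costs degree $1/\epsilon^2$ each time. A Chebyshev polynomial reduces the cost to $1/\epsilon$, as in amplitude amplification.

### A. The Limit Space

Suppose Theorem 4 fails. Then there is a sequence of chains with $m^{t+1}/N\to\infty$; we suppress the index of this sequence. Choose $n$ with $m/n\to\infty$ and $n^{t+1}/N\to\infty$. Split the chain into consecutive blocks $\mathcal B_1,\mathcal B_2,\dots$ of size $n$. Each fixed block exists from some point of the sequence on.

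Let $g_j$ be the residual of $X_j$ against $\mathcal V_\ell(X_{<j})$, normalized to $\|g_j\|=1$. Put
$$\kappa_b=\frac1n\sum_{j\in\mathcal B_b}g_jX_j,\qquad\gamma_b=\Big(\frac1n\sum_{j\in\mathcal B_b}g_j^2\Big)^{1/2}.$$

A change of measure makes these functions bounded. Fix $\eta>0$, and let $f$ be the probability density proportional to $1+\eta\sum_b2^{-b}\gamma_b$. Its normalizing constant is at most $1+\eta$. Multiply the measure by $f$, replace $g_j$ by $g_j/f$, and redefine $\kappa_b,\gamma_b$ accordingly. Then
$$g_j\perp\mathcal V_\ell(X_{<j}),\quad\mathbb E\kappa_b\ge\epsilon,\quad\mathbb E\gamma_b^2\le1+\eta,\quad|\kappa_b|\le\gamma_b\le(1+\eta)2^b/\eta.\tag{4}$$

Fix a free ultrafilter on the sequence. For a sequence $I$ of finite sets, let $\mathcal H_I$ be the Hilbert ultraproduct of the spaces $L^2(\mathbb R^I)$. Its elements are norm-bounded sequences of random vectors, modulo null sequences, with $\langle u,v\rangle=\lim\mathbb E[u^\intercal v]$. We use four notions in these spaces.

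- A *multiplier* is a uniformly bounded sequence of scalar random variables. By (4), $\kappa_b$ and $\gamma_b$ are multipliers.
- The contraction $L_b:\mathcal H_I\to\mathcal H_{I\times\mathcal B_b}$ is $L_bu=(X_ju/\sqrt n)_{j\in\mathcal B_b}$.
- Put $\|u\|_{\rm op}=\max_{|x|=1}\|x^\intercal u\|$. For an integer $a\ge0$, let $\mathcal F_a\subseteq\mathcal H_I$ be the closure of the sequences with $\|u\|_{\rm op}^2=O(n^{-a})$. Let $P_a$ be the orthogonal projection onto $\mathcal F_a$.
- An element has *type* $(w,h)$ if it has a representative $\sqrt w\,q$. Here $w$ is a polynomial that is nonnegative on the data, and $q$ is a vector of polynomials of degree at most $h$. Both involve only a fixed finite set of blocks, and their coefficients may vary along the sequence.

For fixed $w$, $h$ and set of blocks, the elements of type $(w,h)$ form an ultraproduct of subspaces, and hence a closed subspace. Both $L_b$ and $L_b^*$ send type $(w,h)$ to type $(w,h+1)$.

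**Lemma 4.**

(a) $\mathcal H_I=\mathcal F_0\supseteq\mathcal F_1\supseteq\dots\supseteq\mathcal F_{t+1}=\{0\}$, and $L_b\mathcal F_a\subseteq\mathcal F_a$.

(b) Multipliers commute with $P_a$, $L_b$ and $L_b^*$.

(c) $P_a$ preserves type and introduces no new blocks.

*Proof.* The matrix $\mathbb E[uu^\intercal]$ has rank at most $N$, so $\|u\|_{\rm op}^2\le\|u\|^2\le N\|u\|_{\rm op}^2$. Also $\|L_bu\|_{\rm op}\le\|u\|_{\rm op}$, by the triangle and Cauchy–Schwarz inequalities. This gives (a).

A multiplier is self-adjoint and preserves $\mathcal F_a$, so it commutes with $P_a$. The rest of (b) is immediate.

For (c), let $Q_K$ be the spectral projection of $\mathbb E[uu^\intercal]$ onto the eigenvalues at most $Kn^{-a}$. Then $u_K=Q_Ku$ has the type of $u$ and lies in $\mathcal F_a$. The projections are nested, so $u_K$ converges in $\mathcal H_I$ as $K\to\infty$. The rank of $I-Q_K$ is at most $n^a\|u\|^2/K$. If $\|v\|_{\rm op}^2\le K'n^{-a}$, it follows that
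$$|\langle u-u_K,v\rangle|\le\|u\|\,\|(I-Q_K)v\|\le\|u\|^2\sqrt{K'/K}.$$
Hence $\lim_Ku_K=P_au$. ∎

The next lemma is the only place where the orthogonality in (4) is used.

**Lemma 5.** Let $u\in\mathcal F_a$ have type $(w,h)$ and $v$ have type $(w,h')$, where $\deg w+h+h'+1\le\ell$. For all sufficiently large $b$,
$$\langle\kappa_bu,v\rangle\le\|\gamma_bv\|\,\|P_{a+1}L_bu\| .$$

*Proof.* Take $b$ beyond all blocks used by $u$, $v$ and $w$. By continuity and the proof of Lemma 4(c), we may assume that the representative $\sqrt w\,q$ of $u$ satisfies $\|u\|_{\rm op}^2=O(n^{-a})$.

For $j\in\mathcal B_b$, let $\Pi_{<j}$ project scalar $L^2$ onto the span of the coordinates of $X_iu$ for $i\in\mathcal B_b$, $i<j$. Applying it coordinatewise, put $r_j=X_ju-\Pi_{<j}(X_ju)$ and $r=(r_j/\sqrt n)_{j\in\mathcal B_b}$.

Coordinates of different $r_j$ are orthogonal, and $\|r_j\|_{\rm op}\le\|u\|_{\rm op}$. Therefore $\|r\|_{\rm op}^2\le\|u\|_{\rm op}^2/n$, so $r\in\mathcal F_{a+1}$. Since $\|r\|^2=\langle r,L_bu\rangle$, we obtain $\|r\|\le\|P_{a+1}L_bu\|$.

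By the degree assumption, $v^\intercal\Pi_{<j}(X_ju)$ lies in $\mathcal V_\ell(X_{<j})$, so it is orthogonal to $g_j$. Thus
$$\mathbb E[\kappa_bu^\intercal v]=\frac1n\sum_{j\in\mathcal B_b}\mathbb E[g_jr_j^\intercal v]\le\mathbb E\big[\gamma_b|v||r|\big]\le\|\gamma_bv\|\,\|r\|.\qquad∎$$

### B. One Round of Amplification

Since $T$ is odd, the identity $p(\sin^2\vartheta)=\sin(T\vartheta)/(T\sin\vartheta)$ defines a polynomial $p$ of degree $(T-1)/2$. It satisfies
$$p(0)=1,\qquad|p(z)|\le1\ \text{ and }\ zp(z)^2\le T^{-2}\quad\text{on }[0,1].$$
All its roots are positive, so $p(z)\ge1$ for $z\le0$. Hence the polynomial $(1-(1-z)p(z)^2)/z$ is nonnegative on $\mathbb R$, and is a sum of two squares. That is,
$$(1-z)p^2+z(q_1^2+q_2^2)=1,\qquad\deg q_i\le(T-1)/2.\tag{5}$$

On $\mathcal F_a$, define the positive contractions $G_b=P_aL_b^*P_{a+1}L_b$. Below, $\lim_b$ is taken along one fixed free ultrafilter on the block indices.

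**Lemma 6.** For every $u\in\mathcal F_a$ there is a finite convex combination $G=\sum c_bG_b$ such that $y=p(G)u$ satisfies
$$\lim_b\|P_{a+1}L_by\|^2\le T^{-2}\|u\|^2+\eta .$$

*Proof.* Let $G_\infty=\lim_bG_b$ in the weak operator topology. The left side equals $\langle y,G_\infty y\rangle$. A convex set of operators has the same weak and strong closures, so a net of convex combinations $G$ converges strongly to $G_\infty$. Along this net, $p(G)u\to p(G_\infty)u$. Finally, $G_\infty p(G_\infty)^2\preceq T^{-2}I$. ∎

Fix such a $G$ for $u$, and let $L=(\sqrt{c_b}L_b)_b$. The projection $P_{a+1}$ acts separately on the finitely many components, so $G=P_aL^*P_{a+1}L$. Moreover, $L^*L$ is multiplication by the quadratic polynomial
$$s=\frac1n\sum_bc_b\sum_{j\in\mathcal B_b}X_j^2\in[0,1].$$
We give $u$ four children:

- two *successes*, $P_{a+1}Lq_1(G)u$ and $P_{a+1}Lq_2(G)u$, which lie in $\mathcal F_{a+1}$;
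- two *failures*, $(I-P_{a+1})Ly$ and $\sqrt{1-s}\,y$, which lie in $\mathcal F_a$.

If $u$ has type $(w,h)$, then by Lemma 4(c) each child has a type in which $\deg w+2h$ has grown by at most $2T$.

For a multiplier $\phi$, call $\langle\phi u,u\rangle$ the *$\phi$-mass* of $u$. Put $v=(I-G)y$. By Lemma 4(b), the failures have total mass $\langle\phi y,v\rangle$, and the successes have total mass $\langle\phi u,G(q_1^2+q_2^2)(G)u\rangle$. By (5), the four masses add up to the mass of $u$.

*Proof of Theorem 4.* (i) Grow a tree from the scalar constant $1\in\mathcal F_0$. A node reached by $a$ successes is treated as an element of $\mathcal F_a$. Expand every node reached by at most $t$ successes and fewer than $t$ failures. Let $\mathcal T$ be the set of expanded nodes, and write $y_u,v_u$ for the vectors attached to $u\in\mathcal T$.

Expanded nodes have depth at most $2t-1$. Hence $|\mathcal T|\le4^{2t}$ and $\sum_{u\in\mathcal T}\|u\|^2\le2t$.

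Every path ends either at its $t$-th failure or in $\mathcal F_{t+1}=\{0\}$. For each $i\in[t]$, the nodes created by an $i$-th failure therefore carry the whole mass of the root. Summing over $i$ gives, for every multiplier $\phi$,
$$\sum_{u\in\mathcal T}\langle\phi y_u,v_u\rangle=t\langle\phi,1\rangle.\tag{6}$$
Since $(I-G)^2\preceq I-G$, we have $\|\gamma_bv_u\|^2\le\langle\gamma_b^2y_u,v_u\rangle$. By (4) and (6), it follows that $\sum_u\|\gamma_bv_u\|^2\le t(1+\eta)$.

A node $u\in\mathcal T$ has a type $(w,h)$ with $\deg w+2h\le2T(2t-1)$. Then $y_u$ and $v_u$ have types $(w,h+T-1)$ and $(w,h+T+1)$. Lemma 5 applies to them because $\ell\ge4tT+1$. Taking $\phi=\kappa_b$ in (6), we get for large $b$
$$t\epsilon\le\sqrt{t(1+\eta)}\,\Big(\sum_{u\in\mathcal T}\|P_{a(u)+1}L_by_u\|^2\Big)^{1/2},$$
where $a(u)$ counts the successes leading to $u$. Lemma 6 now gives
$$t\epsilon^2\le(1+\eta)\big(2t/T^2+4^{2t}\eta\big).$$
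Since $\eta$ is arbitrary, $\epsilon\le\sqrt2/T$, a contradiction.

(ii) Here $\mathcal F_2=\{0\}$. Take $G$, $L$ and $y$ for $u=1\in\mathcal F_0$. Write $1=p(z)+zq(z)$, where $\deg q=(T-3)/2$. Then
$$\epsilon\le\langle\kappa_b,1\rangle=\langle\kappa_by,1\rangle+\big\langle\kappa_bP_1Lq(G)1,\ P_1L1\big\rangle .$$
The two pairs of vectors have weight $w=1$ and degrees $(T-1,0)$ and $(T-2,1)$, so Lemma 5 applies to both. For large $b$, the second term is at most zero, because $P_2=0$. The first is at most $\sqrt{1+\eta}\,\|P_1L_by\|$. Lemma 6 gives $\epsilon^2\le(1+\eta)(T^{-2}+\eta)$. Hence $\epsilon\le1/T$, a contradiction. ∎

## VI. Literature Review

GFS [1] generalizes the Fourier-based selection method of Heidari et al. [2]. For $\ell=1$ it is QR factorization with column pivoting, and related greedy methods build polynomial manifolds in model reduction [15]. We know of no earlier worst-case bound on the number of selected features that improves with the degree.

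The closest results concern limited independence. Rao's bound [4], [3] says that $m$ unbiased $2k$-wise independent signs need at least $\sum_{i\le k}\binom mi$ sample points. Following work of Babai, Gavinsky and Pudlák [5, Thm. 3.6] proved the corresponding bound on entropy. Such signs form a chain of degree $2k-1$ for every $\epsilon<1$, so Corollary 1 recovers the leading term $k\log m$. It also applies to biased, dependent and real-valued variables that are only slightly unpredictable. Approximate independence in the usual sense gives no such bound, since it is attainable on polylogarithmically many points [6].

With unrestricted predictors, the entropy chain rule bounds the length of a binary chain by $O(H(X)/\epsilon^2)$. This is the mechanism behind the pinning lemma [7], [8], and it uses predictors whose degree grows with the entropy. Theorem 1 gives the tradeoff at every fixed degree.

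Several tools are borrowed:

- Lemma 1(a),(b) comes from Pusz and Woronowicz [9] and Kosaki [10].
- Accumulating von Neumann entropy step by step is the idea of Nayak's bound [12]. Bach [13] studies this entropy for kernel matrices.
- The use of (5) follows amplitude amplification and quantum singular value transformation [14].
- Separating a low-rank part from a spread part in an ultraproduct is in the spirit of Elek and Szegedy [16].
- The last estimate in Lemma 3(b) is a standard argument for Lorentz's incomplete polynomials [17].

## VII. Discussion and Future Work

For $\epsilon>1/(2k-1)$, GFS compresses every large bounded dataset to $O(\sqrt N)$ features. A saving of that size is therefore not, by itself, evidence of polynomial structure in the source. Below the threshold, no sublinear bound holds. These statements concern in-sample residuals as $N\to\infty$. The proof of Theorem 4 gives no explicit constant, so it does not predict the counts on particular benchmarks.

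Three questions remain. First, we do not know the exact exponent in Theorem 2, or whether it changes precisely at the numbers $E_t$; Theorem 3 confirms this for $t=1$. Second, Theorem 4 uses all monomials. For multilinear polynomials on real-valued data, our only sublinear bound is $O(N^{1/(k\epsilon^2)})$. Third, the examples of Lemma 3 with $t<k$ are not binary. For binary data, the exponent might be $1/k$ for every $\epsilon$.
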